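# Best Workers on Shortest Links: The Exact Cost of Adaptive Ranking with a Heterogeneous Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ranking $N$ objects, up to a fixed quality tolerance, from pairwise comparisons made by workers who have unknown, unequal reliabilities and limited workloads. For the Bradley–Terry–Luce and Thurstone models we find the exact constant $\tau^*$ such that $(\tau^*+o(1))N\ln N$ comparisons are necessary and sufficient. The lower bound covers all adaptive algorithms, including those that know the reliabilities. It is attained by one polynomial-time algorithm that knows neither the reliabilities, nor their distribution, nor the tolerance. We also identify the optimal division of labor: workers below an explicit reliability threshold locate the objects, and the others check near ties. Finally, when the quality range is fixed, three stages attain the optimum, whereas two stages can be worse by an arbitrarily large factor.

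## 1 Introduction and related work

This paper asks how many comparisons a crowd of unequal workers must make in order to rank a set of objects, and how the work should be divided.

We adopt the model of Nordio, Tarable and Leonardi [1], also studied in [2]. A worker's answer depends on the product of her reliability and the quality difference. It is shown in [1] that a non-adaptive least-squares algorithm uses the optimal order of comparisons. That paper then makes three further claims, supported by simulations or by a variance heuristic:

- estimating the reliabilities improves the ranking;
- a second stage that compares objects of similar estimated quality improves it much more;
- one should "assign best workers to shortest links".

All three concern the constant in front of $N\ln N$, about which order-optimality says nothing.

For equal workers, a line of work [3]–[6] has established the order $N\epsilon^{-2}\ln(N/\delta)$ for $(\epsilon,\delta)$-PAC ranking. An exact constant is known for noisy sorting, where every answer is flipped with the same probability: Gu and Xu [8] found it, improving on [7]. Ranking from non-adaptive data over a wide quality range is studied in [12], and algorithms with few rounds in [13].

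For unequal workers, [2], [10] and [11] estimate qualities and reliabilities from a given data set. The closest adaptive result is that of Wu et al. [9]. There, accuracy does not depend on the pair and workloads are unlimited, so the aim is to find the best worker and use her alone. They leave the present model as a direction for future work. We know of no earlier result giving the optimal constant or the optimal assignment in this model.

Our contributions are the following.

- We determine the optimal adaptive budget for every fixed tolerance, every reliability distribution with compact support in $(0,\infty)$, and every quality range up to $N/\ln^{10}N$. The threshold is sharp, and ignorance of the reliabilities does not change it.
- We prove the assignment rule of [1] in threshold form. On the hard instances, every nearly optimal algorithm must nearly obey it.
- We show that treating unequal workers as anonymous costs strictly more.
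- For a fixed range $B$, we show that three stages attain the optimal constant, which does not depend on $B$. Two stages need a constant of at least $B^{1/6}$ when $B$ is large.

Several ideas are borrowed. From [8] we take the use of sampled pivots with a fallible search and a later repair, and the separate counting of comparisons within and between groups. Entropy enters as it does in sorting multisets [14]. Confirming a tentative decision, and retrying on failure, recalls the feedback scheme of [15]. Scoring all workers on one pair is a baseline in [9].

Section 2 gives the model and the main theorem. Section 3 presents the lower bound and the assignment rule, and Section 4 the algorithm. Section 5 studies the number of stages. Section 6 gives numerical examples and Section 7 concludes. Proofs are in the appendices.

### 1.1 Mathematical notation

Vectors are bold and sets are calligraphic. We write $\mathrm{kl}(p\|p')$ for the divergence between Bernoulli laws, in nats. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Inequalities are asserted for large $N$. The letter $c$ denotes positive constants that may change from line to line.

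## 2 System description

The objects have unknown qualities $\mathbf q\in[0,B]^N$. Worker $k$ prefers object $i$ to object $j$ with probability
$$F\big(\rho_k(q_i-q_j)\big).$$
Here $F$ is the logistic function in the Bradley–Terry–Luce (BTL) model, and the standard normal distribution function in the Thurstone model. Every answer uses fresh randomness, even when a question is repeated.

Fix $\epsilon>0$. A ranking is *correct* if $i$ precedes $j$ whenever $q_i>q_j+\epsilon$. An algorithm is $(\epsilon,\delta)$-PAC if its output is correct with probability at least $1-\delta$ for every $\mathbf q\in[0,B]^N$. The range may depend on $N$, subject to
$$\epsilon<B\le N/\ln^{10}N,\qquad \ln B/\ln N\to\beta\in[0,1].$$

There are $K$ workers. Their reliabilities lie in a fixed interval $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$, and their empirical distribution converges weakly to a law $\mu$. Let $r(u)$ be the quantile function of $\mu$ and $r_N(u)$ the empirical one. Both are set to $\rho_{\min}$ for $u\le0$.

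Each worker answers at most $m$ questions, where $m\to\infty$ at any speed. The *budget* is $T=Km$, and we assume
$$T/(N\ln N)\to t\in(0,\infty).$$
This covers a fixed pool of workers as well as the choice $K=N$ of [1].

An adaptive algorithm selects each pair and each worker in the light of all earlier answers. An $s$-stage algorithm submits its questions in $s$ batches, each depending only on the answers to earlier batches.

Define
$$\psi(x)=\mathrm{kl}\big(\tfrac12\,\big\|\,F(x)\big)=-\tfrac12\ln\big(4F(x)F(-x)\big),\qquad D(\rho)=4\,\psi(\rho\epsilon/2).$$
For the BTL model, $D(\rho)=4\ln\cosh(\rho\epsilon/4)$. For $h\in[0,1]$, let $\tau(h)$ be the solution $t>h/\ln2$ of
$$\Psi(t,h):=t\int_{h/(t\ln 2)}^{1}D(r(u))\,du\;=\;2-h. \tag{1}$$
The solution is unique, because $\Psi(\cdot,h)$ increases continuously and strictly from $0$ to $\infty$. In particular,
$$\tau(0)=\frac{2}{\mathbb E_\mu[D(\rho)]}.$$

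**Theorem 1.** *Let $\tau^*=\max\{\tau(0),\tau(\beta)\}$ and fix $\delta\in(0,1)$.*

1. *If $t>\tau^*$, the algorithm of Section 4 is $(\epsilon,\delta)$-PAC for all large $N$. Its only inputs are $N$, $K$ and $m$.*
2. *If $t<\tau^*$, no adaptive algorithm is $(\epsilon,\delta)$-PAC for large $N$, even if it knows every reliability.*

The parameter $h$ is the normalized entropy of the qualities. With $N_z=|\{i:\lfloor q_i\rfloor=z\}|$, set
$$h(\mathbf q)=\frac1{N\ln N}\sum_z N_z\ln\frac N{N_z}.$$

To read (1), think of $N^h$ well-separated clusters of equal size. Finding the cluster of every object takes $hN\log_2N$ comparisons. Almost all of them are between distant objects, which any worker can compare, so they go to the least reliable fraction $h/(t\ln2)$ of the crowd. There remain $N^{2-h}$ nearly tied pairs. The other workers must bring the probability of a harmful inversion in each of these pairs below $N^{-(2-h)}$.

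## 3 Lower bound and optimal assignment

Fix $h\in[0,\beta]$. Choose $a=a_N\in(\epsilon/2,B/2]$ with $a\to\epsilon/2$, and put
$$L=\max\big\{1,\lfloor\min(B,N^h)/\ln^3N\rfloor\big\}=N^{h+o(1)}.$$
Draw the qualities as
$$q_i=Z_i\ln^2N+a(1+U_i), \tag{2}$$
with all variables independent. The *cluster* $Z_i$ is uniform on $\{0,\dots,L-1\}$. The offset $U_i$ equals $+1$ or $-1$ with probability $1/\ln N$ each, and $0$ otherwise.

Then $\mathbf q\in[0,B]^N$. W.h.p. every cluster has $(1+o(1))N/L$ members, so $h(\mathbf q)\to h$ in probability.

Call a comparison *short* if its objects lie in the same cluster, and *long* otherwise. Define
$$\rho^\circ=r\Big(\frac{h}{\tau(h)\ln2}\Big),\qquad \bar D=\mathbb E_\mu\big[\max\{D(\rho),D(\rho^\circ)\}\big].$$
A comparison is *misassigned* if it is long and its worker has $\rho>\rho^\circ$, or if it is short and its worker has $\rho<\rho^\circ$. Let $M$ be the sum of $|D(\rho)-D(\rho^\circ)|$ over all misassigned comparisons.

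**Proposition 1.** *Fix $\sigma>0$ and run any adaptive algorithm, which may know the reliabilities, on the ensemble (2). W.h.p. either its output is incorrect or*
$$M\le\big[(t-\tau(h))\,\bar D+\sigma\big]N\ln N. \tag{3}$$
*In particular, if $t<\tau(h)$, the output is incorrect w.h.p.*

*Proof.* See Appendix B. ∎

Thus every departure from the threshold rule must be paid for with budget in excess of $\tau(h)$.

The same proof shows what is lost by ignoring who gave each answer. Let $G(d)=\mathbb E_\mu[F(\rho d)]$.

**Corollary 1.** *Suppose each question goes to a fresh anonymous worker drawn from $\mu$. If*
$$t<\tau_{\rm anon}:=\frac1{2\,\mathrm{kl}\big(\frac12\,\|\,G(\epsilon/2)\big)},$$
*then every adaptive algorithm fails w.h.p. on (2) with $h=0$. Moreover, $\tau_{\rm anon}>\tau(0)$ unless $\mu$ is a point mass.*

*Proof.* See Appendix B. ∎

## 4 An optimal ranking algorithm

We call the algorithm SAVR, for search, audit, verify and repair. Set
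$$\omega=\lceil\ln\ln\min\{m,\ln N\}\rceil,\qquad \eta=1/\omega,\qquad R=\lceil(\ln\ln N)^3\rceil .$$
Then $\omega\to\infty$, and every fixed power of $\omega$ is both $o(\ln m)$ and $o(\ln\ln N)$.

Each worker keeps $\lceil\eta m\rceil$ answers in *reserve*. Her other answers are called *slots*. If a reserve or the supply of slots runs out, SAVR returns an arbitrary ranking.

### 4.1 Measurements and insertion

To *measure* $i$ against $j$ is to compare them repeatedly and record the fraction $\hat p$ of wins of $i$. There are two kinds of measurement.

- A *precise* measurement uses $\lceil\ln^2N\rceil$ reserve answers, taken from the workers in round-robin order.
- A *quick* measurement uses $\lceil\sqrt{\ln N}\rceil$ slots.

A measurement *ties at level $\ell$* if $|\hat p-\frac12|\le\eta^\ell$.

SAVR maintains an ordered list of objects called *pivots*. To *insert* an object, it runs a binary search on this list using precise measurements. The object is attached to the first pivot with which it ties at level 5. If there is none, it becomes a new pivot at the position found.

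We also use the following fact [16]. For positive probabilities $v_0,\dots,v_P$, one can efficiently build a binary tree with leaves $0,\dots,P$ in this order, in which leaf $g$ has depth at most $\log_2(1/v_g)+2$. When the leaves are the gaps around $P$ pivots, this is a binary search tree on the pivots.

### 4.2 The SAVR algorithm

**Step 1 (pivots).** Sample each object independently with probability $\ln^{-3}N$, and insert the sampled objects. Number the pivots $1,\dots,P$ from worst to best. Give each pivot an empty *bin*.

**Step 2 (scores).** Measure each pivot precisely against its predecessor, and select the pair with the smallest $\hat p$. Every worker compares this pair $\lceil\sqrt m\rceil$ times, using her reserve. Her *score* is the fraction of her answers that favor the upper pivot. Order the workers, and with them the slots, by increasing score. If $P=1$, use any order.

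**Step 3 (search).** This step always consumes the lowest unused slots. Process the unsampled objects one at a time, and let $k_b$ be the current size of bin $b$.

- Build the search tree with $v_g$ proportional to $\sum_{b:|b-g|\le R}(k_b+1)$.
- Descend it with one comparison per node, reaching a gap $g$.
- Measure the object quickly against every pivot $b$ with $|b-g|\le R$.
- Put it in the bin of a pivot with which it ties at level 4. If there is none, *defer* it.

With the final counts, set $\hat h=(N\ln N)^{-1}\sum_bk_b\ln(N/k_b)$.

**Step 4 (audit).** Defer one member of each bin of odd size. Discard the bins with fewer than $\ln^6N$ members. From each other bin draw $\lceil\ln^2N\rceil$ members at random, with replacement, and measure them precisely against the pivot. Discard the bin unless all of them tie at level 3. Members of discarded bins are deferred. Let $s_b$ be the size of a surviving bin $b$.

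**Step 5 (verify).** Let $V$ be the number of unused slots, after dropping fewer than $\omega$ of them so that $\omega$ divides $V$. Split them, in score order, into $\omega$ *classes* of equal size. Set
$$\lambda=\frac{2V}{(2-\hat h)N\ln N},\qquad n_b=\lfloor\lambda\ln(Ns_b)\rfloor . \tag{4}$$
In bin $b$, draw $n_b$ independent uniform perfect matchings, and compare every matched pair once per matching. Assign all these comparisons to distinct, uniformly random slots. There are enough slots, because
$$\sum_b\frac{s_bn_b}2\le\frac\lambda2\sum_bk_b\ln(Nk_b)\le V.$$
*Accept* a member of bin $b$ if, in every class, its number of wins and its number of losses are both within $\eta^2n_b$ of $\eta n_b/2$. Otherwise defer it.

**Step 6 (repair).** Attach the accepted objects to the pivots of their bins, and insert the deferred objects. List the pivots from best to worst, each followed by its attached objects in any order.

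In Step 5, every comparison tests two objects at once. The test only asks that each class of workers see the object as a fair coin. For this reason SAVR needs the order of the reliabilities but not their values.

### 4.3 Theoretical guarantees

**Proposition 2.** *For every sequence of quality vectors in $[0,B]^N$ with $h(\mathbf q)\to h$, and every $t>\tau(h)$, the output of SAVR is correct w.h.p.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Part 2 is Proposition 1 with $h=0$ or $h=\beta$.

For part 1, the function $h\mapsto\Psi(t,h)-(2-h)$ is concave on $[0,\beta]$, because $D\circ r$ is nondecreasing. It is positive at both endpoints, so $t>\tau(h)$ for all $h\in[0,\beta]$. Suppose the error probability exceeded $\delta$ along some sequence of instances. Since $h(\mathbf q)\le\ln(B+1)/\ln N$, we could pass to a subsequence with $h(\mathbf q)\to h\in[0,\beta]$. This contradicts Proposition 2. ∎

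## 5 Multistage algorithms

In this section $B$ is fixed, as in [1], so that $\tau^*=\tau(0)$.

**Proposition 3.** *There is a three-stage algorithm, with inputs $N,K,m$ only, whose output is correct w.h.p., uniformly on $[0,B]^N$, whenever $t>\tau(0)$.*

**Proposition 4.** *There is a constant $B_0$, depending only on $F,\epsilon,\rho_{\min},\rho_{\max}$, with the following property. If $B\ge B_0$ and $t\le B^{1/6}$, then every two-stage algorithm has worst-case success probability at most $B^{-1/7}+o(1)$, even if it knows the reliabilities.*

The proofs are in Appendices D and E. We have not optimized the exponent $1/6$.

Two stages fall short because the first one misplaces a few objects. The second stage then compares these objects with the wrong neighbors, and no stage is left to examine them again.

The three-stage algorithm assigns workers to its verification comparisons at random, and uses their scores only to interpret the answers. So for a fixed range, choosing short links is enough, and matching workers to links brings no further first-order gain. This agrees with the explanation that [1] suggests for its simulation results.

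## 6 Numerical examples

The following numbers are evaluations of the asymptotic formulas for the BTL model, not simulations.

For equal workers, (1) gives
$$\tau(h)=\frac h{\ln2}+\frac{2-h}{4\ln\cosh(\rho\epsilon/4)}.$$
Concentrated qualities are therefore hardest when $\rho\epsilon$ is below about $2.42$, and dispersed qualities are hardest above that value.

For the parameters of [1], with $\rho$ uniform on $[1,20]$ and $\epsilon=0.06$, we get $\tau(0)\approx32.0$ and $\tau_{\rm anon}\approx41.0$.

Finally, let half of the crowd have $\rho\epsilon=1$ and half $\rho\epsilon=4$, and take $h=1$. The threshold assignment needs $\tau(1)\approx2.02$. Giving long and short links the same mix of workers needs at least $1/\ln2+1/\mathbb E_\mu[D]\approx2.52$.

## 7 Conclusion

We have found the exact first-order cost of adaptive ranking with a heterogeneous crowd. To first order, it pays to learn the workers' reliabilities, and learning them is free. The best workers belong on the shortest links, with the dividing line at $\rho^\circ$. For a fixed range, three stages always suffice and two in general do not.

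The results are asymptotic, and the lower-order terms in our analysis decay slowly. We have not treated bounded workloads, reliabilities approaching zero, or ranges above $N/\ln^{10}N$.

## Appendix A: Properties of the two models

In both models $F$ is smooth and log-concave, $F'$ is positive and bounded, and
$$c\,e^{-x^2}\le F(-x)\le e^{-cx}\qquad(x\ge0). \tag{5}$$
By log-concavity, $\psi$ is convex. It is also even, zero at $0$ and increasing on $[0,\infty)$.

**Lemma 1.** *For $x\ge0$, we have $\mathrm{kl}(F(x)\|\frac12)\le\psi(x)$ and $\mathrm{kl}(F(x)\|F(2x))\le2\psi(x)$. The map $p\mapsto F(2F^{-1}(p))$ is concave on $[\frac12,1)$.*

*Proof.* With $y=2F(x)-1$, the first inequality reads
$$\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}\le\sum_{k\ge1}\frac{y^{2k}}{2k}.$$

For the second, put $w=F'/(F(1-F))$. Then
$$\mathrm{kl}\big(F(u)\|F(u+x)\big)=\int_0^x[F(u+s)-F(u)]\,w(u+s)\,ds .$$
We compare the integrands at $u=x$ and $u=0$. For BTL, $w=1$ and $F(x+s)-F(x)\le F(s)-F(0)$.

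For Thurstone, $F(x+s)-F(x)\le e^{-x^2/2}[F(s)-F(0)]$. Also $w(s)=\chi(s)+\chi(-s)$, where the normal hazard rate $\chi$ satisfies $0<\chi'<1$ [18] and $\chi(0)>3/4$. Hence $w(x+s)\le w(s)+x\le(1+4x/3)w(s)$. The ratio of the integrands is at most $e^{-x^2/2}(1+4x/3)<2$.

Finally, the derivative of the map at $p=F(x)$ is $2F'(2x)/F'(x)$. This equals $(1+\cosh x)/\cosh^2x$ for BTL and $2e^{-3x^2/2}$ for Thurstone. Both decrease on $[0,\infty)$. ∎

## Appendix B: Proof of Proposition 1

By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Let $T_{\rm long}$ be the number of long comparisons. Let $A$ be the sum of $D(\rho)$ over the short comparisons, where $\rho$ is the reliability of the worker who answers. In the next two lemmas, $\sigma\in(0,1)$ is arbitrary and fixed.

**Lemma 2.** *W.h.p. the output is incorrect or $T_{\rm long}\ge(h-\sigma)N\log_2N$.*

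*Proof.* Assume $h>\sigma$, since otherwise there is nothing to prove. Generate the answers by comparing independent uniform variables $\xi_1,\dots,\xi_T$ with the preference probabilities. Fix these variables and $\mathbf U$. The run is then a function of $\mathbf Z$.

Mark a time step if its comparison is short and joins two different components of the graph of earlier short comparisons. Fewer than $N$ steps are marked. Record the marked steps, the string of answers to long comparisons, and the cluster sizes.

This record lets us replay the run. A comparison is short exactly when its step is marked or its objects are already connected. In that case its answer is determined by $\mathbf U$ and $\xi$. Otherwise its answer is the next bit of the string. A correct output lists the clusters in order, so together with the cluster sizes it determines $\mathbf Z$.

Hence the number of $\mathbf Z$ that give a correct output with $T_{\rm long}\le n$ is at most
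$$(eT/N)^N\,2^{n+1}\,2^{N+L}=2^{n+o(N\ln N)}.$$
There are $L^N=2^{(h+o(1))N\log_2N}$ equally likely values of $\mathbf Z$. Take $n=(h-\sigma)N\log_2N$. ∎

**Lemma 3.** *W.h.p. the output is incorrect or $A>(2-h-\sigma)N\ln N$.*

*Proof.* Let $\nu_i$ be the conditional law of $U_i$ given all answers, $\mathbf Z$ and $(U_j)_{j\ne i}$. Call $i$ *doubtful* if
$$\min\{\nu_i(1),\nu_i(-1)\}\ge p:=N^{-1+h/2+\sigma/5}.$$

*A small $A$ leaves many doubtful objects.* Suppose $U_i=0$. Let $\Lambda_i^\pm$ be the log-likelihood ratio of the answers between the true qualities and those obtained by setting $U_i=\pm1$. By Bayes' rule,
$$\nu_i(\pm1)\ge\nu_i(0)\,e^{-\Lambda_i^\pm}/\ln N. \tag{6}$$
Each $\Lambda_i^\pm$ is a sum over the comparisons involving $i$.

By (5), a long comparison is answered wrongly with probability at most $N^{-3}$, whatever the offsets. So w.h.p. all long answers are right, and then they contribute at most $1$ to each $\Lambda_i^\pm$.

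Now consider a short comparison of $i$ with $j$, and the mean of its term given $\mathbf q$ and the past. If $U_j=0$, this mean is $\psi(\rho a)$. If $U_j\ne0$, it is $\mathrm{kl}(F(\rho a)\|\frac12)$ or $\mathrm{kl}(F(\rho a)\|F(2\rho a))$, and so is at most $2\psi(\rho a)$ by Lemma 1.

Let $\kappa_i$ be the sum of these bounds over the short comparisons of $i$. In either case, one comparison adds at most $2\psi(\rho a)=D(\rho)/2+o(1)$ to the total over objects with zero offset. Therefore
$$\sum_{i:U_i=0}\kappa_i\le A/2+o(N\ln N). \tag{7}$$

The centered short terms form martingales with bounded increments, and the second moments of these martingales sum to $O(T)$. By Markov's inequality, w.h.p. all but $o(N)$ of them end below $\ln^{2/3}N$. Also $\mathbb P(\nu_i(U_i)<1/\ln N)\le3/\ln N$. So w.h.p. all but $o(N)$ objects satisfy
$$U_i=0,\qquad \nu_i(0)\ge1/\ln N,\qquad \Lambda_i^\pm\le\kappa_i+\ln^{2/3}N+1 .$$
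If $A\le(2-h-\sigma)N\ln N$, then by (7) at most $(1-\sigma/4)N$ objects have $\kappa_i>\frac12(2-h-\sigma/2)\ln N$. By (6), at least $\sigma N/5$ objects are then doubtful.

*Many doubtful objects force an error.* Set aside the $o(N)$ objects that take part in at least $\ln^2N$ comparisons. Color the others greedily with $\lceil\ln^2N\rceil$ colors, so that compared objects get different colors. The coloring is a function of the answers. If $\sigma N/5$ objects are doubtful, some color class contains at least $N/\ln^3N$ of them.

Fix a color, with class $\mathcal S$. Condition on the answers, on $\mathbf Z$ and on $(U_j)_{j\notin\mathcal S}$. This fixes the output. No factor of the likelihood involves two members of $\mathcal S$. Hence the $U_i$, $i\in\mathcal S$, are independent, and their laws $\nu_i$ are fixed by the conditioning.

Suppose $\mathcal S$ has at least $N/\ln^3N$ doubtful members, and every cluster has at most $2N/L$ members. Put $k=\lfloor N/(4L\ln^3N)\rfloor$. Then there are $L'\ge L/(4\ln^3N)$ clusters that each contain at least $2k$ doubtful members of $\mathcal S$.

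In each such cluster, take the $k$ of these ranked first and the $k$ ranked last. Since $2a>\epsilon$, the output is incorrect if one of the former has $U_i=-1$ and one of the latter has $U_j=+1$. So the conditional probability of a correct output is at most
$$\big(1-(1-e^{-kp})^2\big)^{L'},\qquad\text{where } kp=N^{\sigma/5-h/2+o(1)} .$$
If $h=0$, this is at most $2e^{-kp}$. If $h>0$, it is at most
$$\exp\big(-\tfrac14L'\min\{1,kp\}^2\big)\le\exp\big(-N^{\min\{h,\,2\sigma/5\}-o(1)}\big).$$
A union bound over the colors completes the proof. ∎

*Proof of Proposition 1.* Write $D^\circ=D(\rho^\circ)$. By the definition of $M$ and the workload limit,
$$A+D^\circ T_{\rm long}+M=\sum_{\text{comparisons}}\max\{D(\rho),D^\circ\}\le(t\bar D+o(1))N\ln N .$$
With $\theta=h/(\tau(h)\ln2)$, we have $\bar D=\theta D^\circ+\int_\theta^1D(r(u))\,du$. So (1) gives
$$\tau(h)\bar D=2-h+D^\circ h/\ln2 .$$
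Lemmas 2 and 3, applied with a small enough parameter, now yield (3). If $t<\tau(h)$ and $\sigma$ is small, then (3) is impossible, because $M\ge0$. ∎

*Proof of Corollary 1.* Define $x$ by $F(x)=G(a)$. By Lemma 1 and Jensen's inequality, $F(x)\le G(2a)\le F(2x)$. So the bounds on the conditional means in Lemma 3 hold with $\psi(x)$ in place of $\psi(\rho a)$. The rest of that proof is unchanged. It shows that the output is incorrect w.h.p. if $4t\,\mathrm{kl}(\frac12\|G(\epsilon/2))<2$. The last claim follows from the strict convexity of $\mathrm{kl}(\frac12\|\cdot)$. ∎

## Appendix C: Proof of Proposition 2

In the analysis, we let SAVR continue with extra answers from worker 1 if an allowance runs out. We will see that w.h.p. this never happens. Each step is analyzed conditionally on the conclusions reached for the earlier steps.

### C.1 Measurements

If the quality difference is $d$, the mean of $\hat p$ lies between $F(\rho_{\min}d)$ and $F(\rho_{\max}d)$. Call a measurement *accurate* if $\hat p$ is within $\eta^6$ of its mean.

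By Hoeffding's inequality [17], a quick measurement is inaccurate with probability at most $\ln^{-20}N$, and a precise one with probability at most $N^{-3}$. So w.h.p. all precise measurements are accurate.

For $\ell\in\{3,4,5\}$, an accurate measurement satisfies
$$|d|\le2\eta^{\ell+1/2}\ \Longrightarrow\ \text{tie at level }\ell\ \Longrightarrow\ |d|\le\eta^{\ell-1/2}. \tag{8}$$
If it does not tie, it gives the sign of $d$ correctly.

A new pivot has been measured against both of its neighbors, where these exist. Hence the pivot qualities $x_b$ are always in the right order, with gaps of at least $\eta^6$. In particular $P\le B\omega^6+1$. Every inserted object lies within $\eta^{4.5}$ of its pivot.

For an object $i$ that is placed in bin $b=b(i)$ or attached to pivot $b$, write $\Delta_i=q_i-x_b$. Call $i$ *centered* if $|\Delta_i|\le\eta^2$.

### C.2 Search and audit

Cut $[0,B]$ into cells of width $\eta^5$. Call an object *covered* if its cell contains a sampled object. A covered object lies within $2\eta^{4.5}$ of a pivot. Each cell contributes at most $\ln^3N$ uncovered objects in expectation. So w.h.p. at most $N/\ln^6N$ objects are uncovered.

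Put $W=(\ln\ln N)^2$. Say that a search *succeeds* if all its tree comparisons with pivots at distance at least $W$ are answered correctly, and all its quick measurements are accurate. The tree has depth $O(\ln N)$. By (5), each search fails with conditional probability at most $\ln^{-10}N$. So w.h.p. at most $N/\ln^9N$ searches fail.

A successful search ends in a gap $g$ with $x_g-W<q_i<x_{g+1}+W$, where $x_0=-\infty$ and $x_{P+1}=\infty$. Every pivot $b$ within distance $1$ of $q_i$ then satisfies
$$|b-g|\le(W+1)\omega^6+1\le R.$$
By (8), a covered object whose search succeeds is placed in a bin. Moreover, every object placed after a successful search has $|\Delta_i|\le\eta^{3.5}$.

*Entropy.* Pick an object uniformly at random. Consider its bin, with a dummy value if it has none, and the integer part of its quality. With probability $1-o(1)$ the object is in a bin and centered. In that case each of the two variables determines the other up to $O(\omega^6)$ possibilities. Their entropies therefore differ by $o(\ln N)$, which gives $\hat h=h+o(1)$.

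*Slots.* The unnormalized tree weights sum to at most $(2R+1)N$. So the object that becomes the $k$-th member of a bin uses at most $\log_2(N/k)+O(\ln R)$ tree comparisons. The $o(N)$ objects deferred in Step 3 use $O(\ln N)$ each. The quick measurements use $O(NR\sqrt{\ln N})$ slots in all. Hence Step 3 uses at most
$$\sum_bk_b\log_2(eN/k_b)+o(N\ln N)=(h+o(1))N\log_2N$$
slots. The fraction $\theta'$ of slots used thus satisfies
$$\theta'\le\frac h{t\ln2}+o(1). \tag{9}$$
Since $t>h/\ln2$, the number $\lambda$ in (4) lies between two positive constants $\lambda_0$ and $\lambda_1$ that depend only on $t$ and $h$.

*Audit.* By (8), a member that is not centered fails the audit if it is drawn. A bin in which more than a fraction $\ln^{-1/2}N$ of the members are not centered escapes such a draw with probability at most $\exp(-\ln^{3/2}N)$. So w.h.p. no such bin survives.

Also by (8), a member whose search succeeded passes the audit. A bin with $f_b$ failed searches draws one of them with probability at most $\lceil\ln^2N\rceil f_b/s_b$. So w.h.p. failed audits defer at most $N/\ln^6N$ objects. Small bins and parity defer at most $P(\ln^6N+1)=o(N/\ln^3N)$ more.

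### C.3 Scores

**Lemma 4.** *Suppose the pair used for scoring has quality gap $d\in[\eta^6,C']$, with $C'$ constant. Then w.h.p. all but a fraction $m^{-1/8}$ of the slots have the following property: a slot at relative position $u\in(0,1]$ belongs to a worker of reliability at least $r_N(u-m^{-1/8})-\eta$.*

*Proof.* Call worker $k$ *well scored* if her score is within $m^{-1/8}$ of $F(\rho_kd)$. By Chebyshev's inequality, this fails with probability at most $m^{-1/4}$. By Markov's inequality, w.h.p. it fails for at most a fraction $m^{-1/8}$ of the workers.

If $\rho_l>\rho_k+\eta$, then $F(\rho_ld)-F(\rho_kd)\ge c\eta^7>2m^{-1/8}$. Two such workers are therefore ordered correctly if both are well scored.

Let a well-scored worker $k$ own the slot at position $u$. At least a fraction $u-m^{-1/8}$ of the workers are well scored and come no later than $k$. All of them have reliability at most $\rho_k+\eta$. Thus $r_N(u-m^{-1/8})\le\rho_k+\eta$. ∎

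### C.4 Verification

**Lemma 5.** *Run Step 5 with $\lambda\in[\lambda_0,\lambda_1]$ on bins of even sizes $s_b\ge\ln^6N$. Suppose their centers $x_b$ are at least $\eta^6$ apart, and that in each bin at most a fraction $\ln^{-1/2}N$ of the members are not centered. There is a constant $C$, depending only on $F,\rho_{\min},\lambda_0$, such that w.h.p.:*

*(a) at most $N/\ln^3N$ centered objects are deferred;*

*(b) every accepted object has $|\Delta_i|\le C$.*

*Suppose in addition that there are numbers $r_1,\dots,r_\omega\in[\rho_{\min},\rho_{\max}]$ and a constant $\sigma>0$ with*
$$\frac{\lambda\eta}2\sum_{\gamma=1}^\omega D(r_\gamma)\ge1+\sigma. \tag{10}$$
*Call a slot of class $\gamma$ regular if its worker has reliability at least $r_\gamma$. If all but a fraction $O(m^{-1/8})$ of the $V$ slots are regular, then w.h.p.:*

*(c) no accepted object has $|\Delta_i|\ge\epsilon-\eta^2$, and no two accepted objects with centers at most $2C$ apart have $|\Delta_i|+|\Delta_j|\ge\epsilon$.*

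*Proof.* Note that $\lambda_0\ln N\le n_b\le2\lambda_1\ln N$. We call the matchings, together with the assignment to slots, the *design*.

Fix $i$ in bin $b$ and another object $j$. Consider three kinds of comparisons of $i$: those whose partner is not centered, those whose partner is $j$, and, for (c), those with an irregular slot. Any $k$ specified comparisons of $i$ are all of one given kind with probability at most $\zeta^k$, where $\zeta=O(\ln^{-1/2}N+m^{-1/8})$. Since $\eta^3\ln(1/\zeta)\to\infty$, the probability that $\eta^3n_b$ or more are of that kind is at most
$$2^{n_b}\zeta^{\eta^3n_b}\le N^{-3}.$$
So w.h.p. this happens for no $i$ and $j$. Call such a design *good*. Given the design, the answers are independent.

(a) Hoeffding's inequality also holds for sampling without replacement [17]. So, except with probability $2\omega e^{-2\eta^6n_b}$, every class supplies $\eta n_b\pm\eta^3n_b$ of the comparisons of $i$.

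Suppose this holds, the design is good and $i$ is centered. Then the number of wins of $i$ in a class has mean $\eta n_b/2+O(\eta^3n_b)$, and so does its number of losses. By Hoeffding's inequality again, $i$ is accepted except with probability $2\omega e^{-2\eta^6n_b}$. Both exceptional probabilities are $o(\ln^{-4}N)$, and Markov's inequality gives (a).

(b) Fix a good design. An accepted object has at least $n_b/4$ wins and $n_b/4$ losses against centered partners. If $|\Delta_i|>C$, this has probability at most
$$2^{n_b}F\big(-\rho_{\min}(C-1)\big)^{n_b/4}.$$
This is below $N^{-2}$ when $C$ is large.

(c) Fix a good design. By (b), we need only consider objects $i,j$ with $|\Delta_i|,|\Delta_j|\le C$. We may assume that every class supplies $\eta n_b\pm2\eta^2n_b$ of the comparisons of $i$, since otherwise $i$ cannot be accepted. The same applies to $j$.

Call a comparison of $i$ *clean* if it is of none of the three kinds above. Let $Y=1$ if its outcome agrees with the sign of $\Delta_i$, taking $0$ as positive, and let $Y=-1$ otherwise. Put
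$$p_\gamma=F(r_\gamma|\Delta_i|),\qquad z_\gamma=\tfrac12\ln\frac{p_\gamma}{1-p_\gamma}.$$
The $z_\gamma$ are nonnegative and bounded. A clean comparison of class $\gamma$ has $\mathbb P(Y=1)\ge p_\gamma-O(\eta^2)$. Hence
$$\mathbb E\big[e^{-z_\gamma Y}\big]\le2\sqrt{p_\gamma(1-p_\gamma)}+O(\eta^2)=e^{-\psi(r_\gamma\Delta_i)+O(\eta^2)} .$$
If $i$ is accepted, the sum of $z_\gamma Y$ over its clean comparisons is at most $O(\eta n_b)$. By Markov's inequality, the latter event has probability at most
$$\exp\big(-n_bI(\Delta_i)+o(\ln N)\big),\qquad I(x):=\eta\sum_\gamma\psi(r_\gamma x). \tag{11}$$

The function $I$ is even and convex, with $I(0)=0$. By (10), $2\lambda I(\epsilon/2)\ge1+\sigma$.

If $|\Delta_i|\ge\epsilon-\eta^2$, then $I(\Delta_i)\ge2I(\epsilon/2)-o(1)$. So (11) is at most $N^{-1-\sigma+o(1)}$, and a union bound gives the first claim.

If $|\Delta_i|+|\Delta_j|\ge\epsilon$, then $I(\Delta_i)+I(\Delta_j)\ge2I(\epsilon/2)$. The clean comparisons of $i$ and of $j$ are disjoint, so their bounds (11) multiply. Name the objects so that the bin $b'$ of $j$ is no larger than the bin of $i$. Both are then accepted with probability at most
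$$(Ns_{b'})^{-1-\sigma}N^{o(1)} .$$
Sum this over the $s_{b'}$ members of $b'$, the $O(\omega^6)$ bins with centers within $2C$ of $x_{b(i)}$, and the $N$ choices of $i$. The total is $N^{-\sigma+o(1)}$. ∎

### C.5 Completion of the proof

By Section C.2 and Lemma 5(a), the number of objects sampled or deferred is $O(N/\ln^3N)$. Each insertion costs $O(\ln^3N)$ answers. The other precise measurements cost $O(P\ln^4N)=o(N)$ answers. So each worker gives $O(m/\ln N+\sqrt m)\le\eta m$ reserve answers. Together with (9), this shows that no allowance is exceeded.

Suppose the output ranks $i$ before $j$ although $q_j>q_i+\epsilon$. Then $x_{b(i)}\ge x_{b(j)}$, and
$$|\Delta_i|+|\Delta_j|>\epsilon+x_{b(i)}-x_{b(j)}\ge\epsilon. \tag{12}$$
Inserted objects and pivots are centered. In view of Lemma 5(b), the conclusion of Lemma 5(c) therefore excludes (12).

That conclusion needs informative scores, which some quality vectors cannot provide. We handle this using the deterministic set
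$$\mathcal X=\big\{i:\ \text{at least }\ln^5N\text{ objects }j\text{ satisfy }\epsilon/4\le|q_i-q_j|\le C+1\big\}.$$

*Case $|\mathcal X|<\ln^4N$.* W.h.p. no member of $\mathcal X$ has a failed search. Suppose an accepted object had $\epsilon/3<|\Delta_i|\le C$. Then its search failed. But its distance from every centered member of its bin would lie in $[\epsilon/4,C+1]$, so it would belong to $\mathcal X$. Hence all accepted objects have $|\Delta_i|\le\epsilon/3$, which excludes (12).

*Case $|\mathcal X|\ge\ln^4N$.* W.h.p. the sample contains a member of $\mathcal X$. W.h.p. it also contains, for every $i\in\mathcal X$, one of the objects $j$ in the definition. So two distinct pivots, and hence two consecutive ones, are at most $C+2$ apart. The gap $d$ of the pair selected in Step 2 then satisfies
$$F(\rho_{\min}d)\le F\big(\rho_{\max}(C+2)\big)+2\eta^6 .$$
Thus $\eta^6\le d\le C'$ for a constant $C'$, and Lemma 4 applies.

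Let $u_\gamma$ be the lowest position in class $\gamma$, and set
$$r_\gamma=\max\{\rho_{\min},\ r_N(u_\gamma-m^{-1/8})-\eta\}.$$
By Lemma 4, all but a fraction $O(m^{-1/8})$ of the $V$ slots are regular.

The function $D\circ r_N$ is bounded and monotone, $D$ is Lipschitz on $[\rho_{\min},\rho_{\max}]$, and $r_N\to r$ in $L^1$. Comparing the sum over classes with an integral and using (9), we get
$$\frac{\lambda\eta}2\sum_\gamma D(r_\gamma)\ge\frac{t}{2-h}\int_{\theta'}^1D(r(u))\,du-o(1)\ge\frac{\Psi(t,h)}{2-h}-o(1).$$
Since $t>\tau(h)$, condition (10) holds for some $\sigma>0$. Lemma 5(c) applies and excludes (12). ∎

## Appendix D: Proof of Proposition 3

We modify SAVR so that every measurement is made against object 1, whose own value is set to $\hat p=1/2$.

Each worker keeps a second reserve of $\lceil\eta m\rceil$ answers. Every comparison in a measurement, quick or precise, takes a uniformly random unused answer from this pool. We allow $O(N\sqrt{\ln N})$ of these, which is a fraction $o(\eta^6)$ of the pool.

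Let $G_N(d)=K^{-1}\sum_kF(\rho_kd)$. Given the past, object $i$ wins each such comparison with probability $G_N(q_i-q_1)+o(\eta^6)$. By Azuma's inequality, $|\hat p-G_N(q_i-q_1)|\le2\eta^6$, except with the probabilities stated in Section C.1. We now call this *accurate*. The derivative of $G_N$ is bounded above everywhere and bounded away from zero on $[-B-1,B+1]$, uniformly in $N$.

Cut $[0,1]$ into $\omega^4$ equal intervals with midpoints $y_b$. Each interval defines a bin, with center $x_b=q_1+G_N^{-1}(y_b)$. The centers are used only in the analysis, and they are at least $\eta^6$ apart. An object binned by an accurate measurement has $|\Delta_i|=O(\eta^4)$.

**Stage 1.** Measure every object quickly and place it in the bin of its $\hat p$. Also sample objects as in Step 1 and measure them precisely.

**Stage 2.** Remove odd members and small bins as in Step 4. Then submit three tasks together.

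- Score the workers on the two sampled objects with the largest and the smallest precise values.
- Audit the bins. A drawn member passes if its precise value is within $\eta^3$ of $y_b$.
- Run Step 5 on these bins, using all slots and taking $\hat h=0$.

None of these tasks needs the answers of another in order to choose its questions. In particular, the classes enter only the acceptance test.

**Stage 3.** Measure the deferred objects precisely and put each in the bin of its new value. Output the bins in decreasing order.

For the analysis, reveal the scores, the audit and the verification in this order. Let an inaccurate quick measurement play the role of a failed search. An object with an accurate quick measurement passes the audit, and an object that passes is centered. So the audit estimates of Section C.2 hold, and Lemma 5 applies to the surviving bins. Only $O(N/\ln^3N)$ objects are deferred, so the allowances suffice, and these objects are centered after Stage 3.

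It remains to exclude (12). The case $|\mathcal X|<\ln^4N$ is unchanged. If $|\mathcal X|\ge\ln^4N$, then w.h.p. two sampled objects differ by at least $\epsilon/4$. The scoring pair then has a gap in $[\epsilon/5,B]$. Lemma 4 gives (10) as before, with $\theta'=0$ and $h=0$, and Lemma 5(c) applies. ∎

## Appendix E: Proof of Proposition 4

We take $B$ large and fixed, and then let $N\to\infty$. An $o(1)$ in an exponent of $B$ refers to $B\to\infty$. We may assume that the algorithm is deterministic and that $T\le2B^{1/6}N\ln N$. Set
$$W=\ln^2B,\qquad J=\lceil B^{1/6}\ln B\rceil,\qquad Q=\lfloor B/(JW)\rfloor .$$
Draw the qualities independently and uniformly from the values
$$x_{z,u}=zW+2\epsilon u,\qquad 0\le z<JQ,\quad u\in\{0,1\}.$$
Call $z$ the cluster. Group the clusters into $Q$ blocks of $J$ consecutive ones. Let $\nu_i$ be the conditional law of $q_i$ given the first-stage answers and all other qualities.

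*The first stage.* Let $x,x'$ be two values in one block, and let $y$ be a random quality. Consider the divergence
$$\mathrm{kl}\big(F(\rho(x-y))\,\big\|\,F(\rho(x'-y))\big).$$
With probability at most $3/Q$, the value $y$ lies in the same block or an adjacent one. By (5), the divergence is then $O(J^2W^2)$.

Otherwise $x$ and $x'$ lie on the same side of $y$. Their distances from $y$ are at least $JW$ and within a factor $2$ of each other. By (5), the divergence is then $O(e^{-cJW})$. Its mean over $y$ is therefore at most $B^{-1/2+o(1)}$.

The quantity $\ln(\nu_i(q_i)/\nu_i(x'))$ is the first-stage log-likelihood ratio. The mean of the positive part of a log-likelihood ratio is at most the divergence plus one. Sum these positive parts over all objects $i$ and the $2J$ values $x'$ in the block of $q_i$. The first-stage questions do not depend on $\mathbf q$, so the sum has mean at most
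$$2J\big(2TB^{-1/2+o(1)}+N\big)\le B^{-1/6+o(1)}N\ln N .$$
By Markov's inequality, with probability at least $1-B^{-1/7}$, at least $3N/4$ objects have all these log-likelihood ratios below $\frac1{10}\ln N$.

W.h.p. all but $o(N)$ objects also have $\nu_i(q_i)\ge1/\ln N$. At least $3N/4$ objects take part in at most $16B^{1/6}\ln N$ comparisons. So, with probability $1-B^{-1/7}-o(1)$, at least $N/3$ objects have all three properties.

*The second stage.* Let $i$ have these properties. Some cluster $z$ of its block contains the partner in at most $16\ln N/\ln B$ of its second-stage comparisons. Keep the questions and the other qualities fixed. Let $P_{z,u}$ be the law of the vector $\mathbf w_i$ of second-stage answers involving $i$ when $q_i=x_{z,u}$.

We bound the Bhattacharyya coefficient of $P_{z,0}$ and $P_{z,1}$, which is a product over comparisons. A partner in cluster $z$ contributes a factor of at least $c$. Any other partner contributes at least $1-e^{-cW}$. For large $B$, the product is at least $N^{-1/10}$. By the Cauchy–Schwarz inequality, $\sum_{\mathbf w}\min_uP_{z,u}(\mathbf w)\ge\frac12N^{-1/5}$. Consequently
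$$\sum_{\mathbf w}\ \min_{u\in\{0,1\}}\ \nu_i(x_{z,u})\,P_{z,u}(\mathbf w)\ge N^{-1/2}. \tag{13}$$
Whether (13) holds depends only on the first-stage answers and the qualities of the partners of $i$.

*The error.* Color the objects as in Lemma 3, using the comparisons of both stages. The coloring is a function of the first-stage answers. On the event above, there are a color class $\mathcal S$ and a cluster $z$ such that at least $N/\ln^3N$ members of $\mathcal S$ satisfy (13) with this $z$.

Fix a color and a cluster $z$. Condition on the first-stage answers and on the qualities outside $\mathcal S$, and suppose that this many members satisfy (13). The pairs $(q_i,\mathbf w_i)$, $i\in\mathcal S$, are independent of one another and of the remaining answers.

By (13), the law of each such pair is a mixture with a component of weight at least $N^{-1/2}$ of the following form: $q_i=x_{z,u}$, where $u$ is a fair bit independent of $\mathbf w_i$. Except with probability $e^{-N^c}$, some $k\ge N^{1/3}$ objects are drawn from this component.

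The bits of these objects are independent of all the answers. The output is correct only if the bits are monotone along the ranking, which has probability $(k+1)2^{-k}$. A union bound over colors and clusters shows that the success probability is at most $B^{-1/7}+o(1)$. ∎
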